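# How Many Regions a Nearly Time Optimal Synthesis Function of a Discrete Integrator Chain Needs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao proposed a time optimal synthesis function for the discrete chain of $m$ integrators with bounded input. It is piecewise affine, with $O(N)$ regions on the states that can reach the origin in $N$ steps. We determine for which $m$ this number can suffice, among all static piecewise affine feedbacks whose regions are given by a bounded number of inequalities. Exact time optimality needs $\Theta(N^{m-1})$ regions. If a fixed number $d$ of extra steps is allowed, the least number is $\Theta(N^{1/3})$ for $m=2$ and $d\ge1$, and $\Theta(N^{2/3})$ for $m=3$ and $d$ at least an absolute constant. For every fixed $d$ it is $\Omega(N\log N)$ when $m=4$, and $\Omega(N^{\max\{(m-2)/2,\,m-4\}})$ when $m\ge5$. Thus $O(N)$ regions permit time optimality exactly when $m=2$, and a bounded delay exactly when $m\le3$.

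## 1. Introduction

With the sampling time and input bound scaled to one, the $m$-order discrete system is

$$x_i^+=x_i+x_{i+1}\quad(i<m),\qquad x_m^+=x_m+u,\qquad |u|\le1. \tag{1}$$

Let $T^*(x)$ be the least number of steps from $x$ to the origin, and let $G(N)=\{T^*\le N\}$ be the isochronous region.

Han and Yuan (1999) gave the approximate synthesis function $fhan()$ for $m=2$, and Sun and Sun (2010) gave the exact function $fsun()$. Xiao (2018) extended its form to every order: $fxiao()$ cuts the state space into parallel slabs and applies one saturated affine law in each. Only $O(N)$ slabs meet $G(N)$.

General minimum-time feedbacks were constructed by Desoer and Wing (1961) and Keerthi and Gilbert (1987). Simpler or more regular approximations have a long history (Schmeichel, 1967; Workman, Kosut, & Franklin, 1987; Ancona & Hermosilla, 2020). The number of regions is also the usual measure of size in explicit predictive control (Bemporad et al., 2002; Lamakani & Pistikopoulos, 2026). These works study particular feedbacks. Time optimal feedback in discrete time is not unique, so two questions remain:

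1) How many regions does *every* time optimal synthesis function of (1) need?

2) How many can be saved by arriving a few steps late?

We know of no earlier answer to either.

**Definition 1.1.** Fix $F\ge2m+2$. A *region* is a set given by at most $F$ linear inequalities, strict or not. A *synthesis function* $\kappa$ takes values in $[-1,1]$, is defined on a disjoint union of regions, and is affine on each. It need not be continuous. It has *delay at most $d$* on a set if its trajectory from every $x$ in that set reaches the origin within $T^*(x)+d$ steps. Let $L_m(N,d)$ be the least number of regions that permits delay at most $d$ on $G(N)$.

**Theorem 1.2.** Fix $m\ge2$, $F$ and $d\ge0$. As $N\to\infty$:

1) $L_m(N,0)\asymp N^{m-1}$.

2) $L_2(N,d)\asymp N^{1/3}$ if $d\ge1$.

3) $L_3(N,d)\asymp N^{2/3}$ if $d\ge d_0$, where $d_0$ is an absolute constant.

4) $L_4(N,d)\gtrsim N\log N$, and $L_m(N,d)\gtrsim N^{\max\{(m-2)/2,\,m-4\}}$ for $m\ge5$.

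In particular, $fxiao()$ is not time optimal for any $m\ge3$, contrary to Theorem 4.24 of (Xiao, 2018). For $m\ge4$, no choice of $O(N)$ slabs and gains even gives a bounded delay.

The bounds come from one mechanism. A feedback may switch early and correct the error later, losing time in proportion to the sum of the remaining errors. Because the switching surface is curved, small errors can be corrected only near vertices of regions. The curvature estimate is familiar from the approximation of convex bodies by polytopes (Dudley, 1974). Here, however, a correction persists along the trajectory, and this changes the exponents.

Section 2 introduces the notation. Section 3 treats the second order, Section 4 the general order, and Section 5 constructs the third-order function.

## 2. Basic concepts

Constants in $O,\lesssim,\asymp$, and the positive constants $c,C$, may depend on $m,d,F$. We write $a_\pm=\max(\pm a,0)$, and $\operatorname{sat}$ for saturation to $[-1,1]$. The *deficit* of an input $u$ is $e=1-u\in[0,2]$.

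Trajectories from $G(N)$ with delay at most $d$ stay in $G(N+d)$. We may therefore intersect all regions with a large box. Their closures are then polytopes with $O(1)$ faces. Cutting regions into relatively open simplices shows that the order of $L_m$ does not depend on $F$.

**Definition 2.1.** We identify a state $x$ with the linear functional on polynomials of degree less than $m$ that sends $t\mapsto\binom{m-i+t}{m-i}$ to $(-1)^{m-i+1}x_i$. Let $g(t)$ be evaluation at $t$, and let $\pi$ be the quotient map by $\mathbb Rg(0)$.

By solving (1), as in equation (109) of (Xiao, 2018), the inputs $u_0,\dots,u_{k-1}$ steer $x$ to the origin exactly when $x=\sum_{t<k}u_tg(t)$. One step is

$$x^+=S(x-ug(0)),\qquad Sg(t)=g(t-1). \tag{2}$$

We use the usual duality between moments and sign patterns of polynomials (Karlin & Studden, 1966).

**Lemma 2.2.** If admissible inputs steer $x$ to the origin in $k$ steps, and $p(0)=1$, then

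$$1-u_0\le\sum_{t<k}|p(t)|-x(p).$$

**Proof.** The right side is the sum of the nonnegative terms $|p(t)|-u_tp(t)$. □

Xiao's slab variable is $y=\pm x\big(\binom{t}{m-1}\big)$, and his slabs are bounded by $|y|=\binom km$. On $G(N)$ we have $|y|\le\binom Nm$, which gives the count $O(N)$ used above.

## 3. Second-order synthesis function

For $m=2$, write $M$ and $w$ for the values of $x$ on the polynomials $1$ and $t$. A step chooses $y=M-u\in[M-1,M+1]$ and gives

$$M^+=y,\qquad w^+=w-y.$$

Let $H$ be the odd piecewise linear function with $H(k(k+1)/2)=k$ for $k=0,1,\dots$. The time optimal function of Sun and Sun is $fsun=\operatorname{sat}(M-H(w))$. It is also the case $m=2$ of the construction in Theorem 4.1. We call $H(w)$ the *level*. For $w\ge1$,

$$H(w-H(w))=H(w)-1,\qquad T^*(x)\ge H(w)+1. \tag{3}$$

**Theorem 3.1.** There is a continuous synthesis function with delay at most one on $\mathbb R^2$, of whose regions $O(N^{1/3})$ meet $G(N)$.

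**Proof.** Choose nonnegative integer levels, including $0$ and $1$, with the following property. Whenever consecutive chosen levels $k,k+\ell$ have $\ell\ge2$, the level $k-1$ is also chosen and $\ell\le k^{2/3}/2$. This requires only $O(N^{1/3})$ levels below $N$. Let $\tilde H$ be the odd linear interpolant of $H$ at these levels, and use $\operatorname{sat}(M-\tilde H(w))$.

In a gap $[k,k+\ell]$, the slopes of $H$ lie in $[1/(k+\ell),1/k]$, and the $w$-interval has length at most $\ell(k+\ell)$. By concavity, $0\le H-\tilde H\le\ell^2/k$.

Consider the first step at which our input differs from $fsun$. By symmetry let $w>0$. The level lies in a gap, and $\tilde H(w)\le y\le H(w)$. These inequalities persist, because

$$y^+=\max\{y-1,\tilde H(w^+)\},\qquad H(w^+)\ge H(w)-1.$$

In the gap the level falls by between $1-\ell^2/k^2$ and $1$ per step. After at most $2\ell$ steps it lies in $(k-1,k]$, where $\tilde H=H$. From then on $y=H(w)$, so the origin is reached in $\lceil H(w)\rceil+1$ further steps. The sum of elapsed time and level has increased by at most $2\ell^3/k^2\le1/4$. By (3), the delay is at most one. □

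## 4. m-order synthesis function

### *4.1. Zero delay*

**Theorem 4.1.** We have $L_m(N,0)\lesssim N^{m-1}$. Every synthesis function with delay zero on $G(N)$ uses at least $\binom N{m-1}/(2m-2)$ distinct affine laws.

**Proof.** The upper bound combines the critical hypersurface idea of Desoer and Wing (1961) with a standard tiling of a zonotope (Shephard, 1974).

For $k\ge m$ put $Z_k=\sum_{t=1}^{k-1}[-1,1]\pi g(t)$. Any $m-1$ generators are independent. Thus $Z_m$ is a parallelepiped, $Z_k$ has $O(k^{m-2})$ faces, and the coefficients of a point are unique and affine on each proper face. The set $Z_{k+1}\setminus Z_k$ is a disjoint union of prisms $\varphi\pm(0,1]\pi g(k)$ over relatively open faces $\varphi$. This partitions $Z_N$ into $O(N^{m-1})$ pieces, above each of which

$$x=\psi(x)g(0)+\sum_{t\ge1}u_t(x)g(t)$$

with affine coefficients and $|u_t|\le1$.

If $T^*(x)=k\ge m$, the unconstrained input $\psi(x)$ leads into $G(k-1)$. Some admissible input does so too. By convexity, so does $\operatorname{sat}\psi(x)$. For $k<m$, uniqueness of the coefficients above $Z_m$ gives the same conclusion.

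For the lower bound, choose $1\le i_1<\dots<i_{m-2}<k\le N$ and put $f(t)=\prod_j(1-t/i_j)$. Consider the states $\sum_{t<k}u_tg(t)$ in which $u_0,u_{i_1},\dots,u_{i_{m-2}}$ range over $[-1,1]$, and $u_t=\operatorname{sign}f(t)$ otherwise. Testing with $tf(t)$ shows that each has a unique admissible input sequence of length $k$. Hence $\kappa=u_0$ on this set.

Some region contains a relatively open part of the set. Its affine law $x(P)+a$ satisfies

$$P=f(t)(1-\lambda t),\qquad \sum_{0<t<k}|f(t)|(1-\lambda t)=-a$$

for some $\lambda$. A given $P$ allows at most $m-1$ choices of $f$. For each it allows at most two values of $k$, since $1-\lambda t$ changes sign at most once. There are $\binom N{m-1}$ choices of $(i_1,\dots,i_{m-2},k)$. □

### *4.2. Coordinates near the switching surface*

For the rest of Section 4, $\kappa$ has $L$ regions and delay at most $d$ on $G(N)$, and $e(x)=1-\kappa(x)$. Put $n=m-1$ and

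$$\Gamma(a)=\int_0^a g(\lfloor s\rfloor)\,ds,\qquad \sigma(t_1,\dots,t_l)=2\sum_{i<l}(-1)^{i-1}\Gamma(t_i)+(-1)^{l-1}\Gamma(t_l).$$

Consider the bang-bang input that starts at $+1$, switches at $t_1,\dots,t_{l-1}$ and stops at $t_l$. Its averages over unit intervals steer $\sigma(t)$ to the origin in $\lceil t_l\rceil$ steps. We write $t-j$ for subtraction of $j$ from every entry.

Give the state space the norm $\|x\|^2=\sum_{i<m}x((\cdot/N)^i)^2$. Fix a small $\varepsilon>0$, and consider

$$x=\sigma(t_1,\dots,t_n)-\tau g(0),\qquad |\tau|<4\varepsilon N,\quad |t_i-iN/m|<4\varepsilon N. \tag{4}$$

The derivative of this map is within $O(\varepsilon)$ of a fixed invertible Vandermonde matrix with rescaled columns. So $(\tau,t)$ are bi-Lipschitz coordinates on an open set, uniformly in $N$. All states used below lie at distance $\gtrsim N$ from its boundary.

**Lemma 4.2.** In these coordinates $T^*(x)\ge t_n$. If a step has $0\le r:=\tau-e\lesssim\sqrt N$, then

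$$r\le\tau^+\le(1+C/N)r,\qquad t_i^+-(t_i-1)\asymp r/N.$$

**Proof.** The polynomial $q(k)=k\prod_{i<n}(\lfloor t_i\rfloor-k)$ satisfies $x(q)=\int_0^{t_n}|q(\lfloor s\rfloor)|\,ds$. This gives the first claim.

By (2), $x^+=\sigma(t-1)-rg(-1)$. Expand $g(-1)$ by Lagrange interpolation at $0,\lfloor t_1\rfloor,\dots,\lfloor t_n\rfloor$. The first coefficient lies in $[1,1+C/N]$. The coefficient at $\lfloor t_i\rfloor$ has sign $(-1)^i$ and size $\asymp1/N$. Integrate the derivative of the inverse of (4) along the segment from $\sigma(t-1)$ to $x^+$. □

**Lemma 4.3.** Let $1\le h\le\sqrt N$ and $0\le\tau(x)\le h$. Either a vertex of the closure of the region containing $x$ is within $C\sqrt{Nh}$ of $x$, or $e(x)\lesssim1/N$.

**Proof.** Put $p_t(k)=\prod_{i\le n}(1-k/\lfloor t_i\rfloor)$. Lemma 2.2 gives

$$e(\sigma(t))\le\sum_{k=\lfloor t_n\rfloor}^{\lfloor t_n\rfloor+d}|p_t(k)|\lesssim1/N. \tag{5}$$

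Moving any $t_i$ decreases the value of $\sigma$ on the fixed polynomial $p_t$. Its roots are simple, with derivatives of size $\asymp1/N$, so

$$\sigma(t')(p_t)-\sigma(t)(p_t)\le(C-c|t'-t|^2)/N.$$

Let $x$ have coordinates $(\tau,t)$, and choose a vertex $v$ with $v(p_t)\ge x(p_t)$. Along the segment from $x$ to $v$, as long as it stays in the chart,

$$\tau'\le\tau+(C-c|t'-t|^2)/N.$$

Thus the segment stays within $O(\sqrt{Nh})$ of $x$ until $\tau'=0$. If $v$ is farther away than a sufficiently large multiple of $\sqrt{Nh}$, the first half of the segment contains a point $\sigma(t')$. That point belongs to the region of $x$. Since $e$ is affine and nonnegative there, $e(x)\le2e(\sigma(t'))$. Apply (5). □

### *4.3. Bounded delay*

**Theorem 4.4.** For $m\ge2$ we have $L\gtrsim N^{(m-1)/3}$ and $L\gtrsim N^{(m-2)/2}$. For $m=4$ we have $L\gtrsim N\log N$.

**Proof.** Choose $t$ uniformly in the box $|t_i-iN/m|\le\varepsilon N$, and start at

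$$x_0=\sigma(t)-2\Gamma(\sqrt N/2).$$

Then $T^*(x_0)\le\lceil t_n\rceil$, and the coordinates of $x_0$ are $(\sqrt N,t)+O(1)$.

Stop at the first time $J$ at which $\tau_J<3$ or $J=\lfloor\varepsilon N\rfloor$. Until then, Lemma 4.2 gives $\tau_j\lesssim\sqrt N$ and $\|x_j-\sigma(t-j)\|\lesssim\sqrt N$. It also gives

$$t_n+1+d\ge J+T^*(x_J)\ge t_n-O(1)+\frac cN\sum_{j<J}\tau_j.$$

Therefore

$$\sum_{j<J}\tau_j\lesssim N. \tag{6}$$

Let $h_0\le h\le\sqrt N/2$ and $W\le\varepsilon N$, where $h_0$ is a large constant. Call $t$ *$(h,W)$-free* if no vertex is within $C'\sqrt{Nh}$ of any $\sigma(t-j)$ with $0\le j\le W$. Here $C'$ is a sufficiently large constant.

For free $t$, the coordinate $\tau$ falls by at most $2$ in any of these steps, and by $O(1/N)$ when $\tau\le h$, by Lemma 4.3. Hence $\tau_j\ge h-O(1)\ge h/2$ for $j\le W$. In particular the process has not stopped earlier, and

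$$\sum_{W/2\le j<W}\tau_j\gtrsim hW. \tag{7}$$

There are $O(L)$ vertices. Each excludes a tube of radius $O(\sqrt{Nh})$ around a segment of length $O(W)$ in the parameter box. Thus

$$\Pr(t\text{ is not free})\lesssim L\,(Nh)^{(n-1)/2}\big(W+\sqrt{Nh}\big)N^{-n}. \tag{8}$$

For a large constant $K$, take $(h,W)=(N^{1/3},\lceil KN^{2/3}\rceil)$ or $(K,\lfloor\varepsilon N\rfloor)$. By (6) and (7), no $t$ is free. Then (8) gives the first two bounds.

For $n=3$, we may assume $cN\le L\le N\log N$. For each power of two $W\in[N^{3/4},N^{4/5}]$, take $h=c'N^2/(LW)$. These values are in the permitted range, and $\sqrt{Nh}\le W$. For small $c'$, (8) is at most $1/2$. The sums (7) are disjoint. Taking expectations in (6) gives $(N^2/L)\log N\lesssim N$. □

### *4.4. The edge of the switching surface*

Trajectories with one switch fewer require finer corrections. This improves the bound for $m\ge7$.

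**Theorem 4.5.** For $m\ge5$ we have $L\gtrsim N^{m-4}$.

**Proof.** Now let $t$ have $m-2$ entries, and call the last one $\zeta$. Write

$$x=\sigma(t)-\tau g(0)+\beta g'(\zeta),\qquad g'(\zeta)(p)=p'(\zeta).$$

As in (4), now with a confluent Vandermonde matrix, $(\tau,t,\beta/N)$ are bi-Lipschitz coordinates on a small box. Put

$$p_t(k)=(1-k/\zeta)^2\prod_{i\le m-3}(1-k/\lfloor t_i\rfloor),\qquad q_t(k)=\frac{kp_t(k)}{\zeta-k}.$$

Let $\Delta=|t'-t|$, and let $\Delta_1$ be the distance between the first $m-3$ entries. Integration near the roots gives

$$\sigma(t')(p_t)-\sigma(t)(p_t)\le(C-c\Delta_1^2)/N+C\Delta^3/N^2, \tag{9}$$

$$|\sigma(t')(f)-\sigma(t)(f)|\lesssim(1+\Delta^2)/N\qquad(f=p_t,q_t). \tag{10}$$

Testing with the constant polynomial gives

$$\Delta\lesssim\Delta_1+|\sigma(t')(1)-\sigma(t)(1)|. \tag{11}$$

Fix a large constant $A$, and then let $N$ be large. The constants in steps 1)–3) do not depend on $A$.

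1) *If $\tau=0$ and $|\beta|\le C_1A$, then $e(x)\le C_2A^{3/2}/N^2$.* Here $C_1$ is the constant obtained in step 3).

Lagrange interpolation at $m$ nodes of spacing $\ell$, beginning within $\ell$ of $\zeta$, represents $g'(\zeta)$ with coefficients $O(1/\ell)$. Average over $\ell$ consecutive first nodes, starting at $\lceil\zeta\rceil$. This gives coefficients $O(\ell^{-2})$ on $m\ell$ nodes. Taking $\ell\asymp\sqrt A$ shows that $T^*(x)\le\zeta+O(\sqrt A)$. Now apply Lemma 2.2 with $p_t$.

2) *Some step has a larger deficit.* Take $t$ integral, with $|t_i-iN/m|\le\varepsilon N$, and start at $\sigma(t)-(A/N)g(0)$. This state lies in $G(\zeta)$. Let $a_k$ be the bang-bang input of $\sigma(t)$ minus the closed-loop input, both extended by zero. Then

$$\sum_{k<\zeta+d}a_kg(k)=(A/N)g(0),$$

and $a_kp_t(k),\,a_kq_t(k)\ge0$ for $k<\zeta$. Testing with $q_t$ gives $\sum_{k<\zeta}a_kq_t(k)\lesssim1/N$.

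Put $W=\lceil A^{-3/4}N\rceil$. For $W\le k<\zeta$ we have $|p_t(k)|\le(N/W)|q_t(k)|$. Testing with $p_t$ therefore gives

$$\sum_{k<W}e_k\ge A/N-C/W\ge A/(2N).$$

For large $A$, we have $WC_2A^{3/2}/N^2\le A/(4N)$. So there is a first $k<W$ with $e_k>C_2A^{3/2}/N^2$. The state at that time is

$$x=\sigma(t-k)-(A/N)g(-k)+\sum_{i<k}e_ig(i-k),\qquad \sum_{i<k}e_i\le A/(4N).$$

Its coordinates $(\tau,\hat t,\beta)$ satisfy $|\tau|+|\hat t-(t-k)|\lesssim A/N$ and $|\beta|\lesssim A$. Also $\tau>0$. To see this, test with $p=p_{\hat t}$, which is decreasing on the negative axis and satisfies $\sigma(t-k)(p)\le\sigma(\hat t)(p)+O(N^{-2})$.

3) *A face of dimension at most two passes nearby.* Put $q=q_{\hat t}$. Slice the closure of the region of $x$ by $x'(1)=x(1)$ and $x'(q)=x(q)$. Choose a vertex $v$ of the slice with $v(p)\ge x(p)$. It lies on a face of dimension at most two of the original closure.

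Follow the segment from $x$ to $v$ while $\tau'\ge0$ and $\|x'-x\|\le N^{1/4}$. Testing with $q$ and using (10) gives $|\beta'|\lesssim A+\Delta^2$. Testing with $p$ and using (9) then gives

$$\tau'+c\Delta_1^2/N\lesssim A/N.$$

By (11), $\Delta\lesssim\sqrt A$. Hence $|\beta'|\le C_1A$, and the distance $N^{1/4}$ is never reached.

The first half of the segment cannot meet $\tau'=0$: the deficit there is at least $e(x)/2$, which contradicts step 1) if $C_2$ is chosen with a spare factor of two. The estimates therefore hold at the midpoint. Consequently $\|v-x\|\lesssim\sqrt A$ and $v(p)-x(p)=O(A/N)$.

From now on constants may depend on $A$. By (10), there is a parameter $t_v=t-k+O(1)$ such that

$$\|v-\sigma(t_v)\|=O(1/N),\qquad v(1)=M+O(1/N),\quad M\in\mathbb Z. \tag{12}$$

4) *Each face serves only $O(N)$ vectors $t-k$.* Enclose the face in a plane $\Pi$, and let $X_M$ be the set of points of $\Pi$ satisfying (12) for some parameter in the box. For small $\varepsilon$, (9) and (11) give

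$$v(p_{t_v})-v'(p_{t_v})\ge(c\|v-v'\|^2-C)/N\qquad(v,v'\in X_M). \tag{13}$$

Thus a subset of $X_M$ separated by a large constant is in convex position. By the perimeter bound, it has $O(1+\rho)$ points in a disc of radius $\rho$.

Let $\alpha\le1$ be the norm of the gradient of $v\mapsto v(1)$ on $\Pi$. If $\alpha\le1/N$, there are $O(1)$ relevant integers $M$, each contributing $O(N)$ separated points.

Otherwise there are $O(\alpha N)$ relevant integers, and each $X_M$ lies in a strip of width $O(1/(\alpha N))$. Of any three points in a strip, one is within its width of the segment joining the others. By (13), their mutual distances cannot all exceed $C\alpha^{-1/2}$. So $X_M$ lies in two discs of that radius, and the total contribution is $O(N\sqrt\alpha)$.

In either case, the union of the $X_M$ is covered by $O(N)$ balls of bounded radius, which proves the claim.

The integral initial parameters lie on $\asymp N^{m-3}$ distinct lines parallel to $(1,\dots,1)$. Each line supplies a vector $t-k$, and there are $O(L)$ faces. Hence $LN\gtrsim N^{m-3}$. □

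## 5. Third-order synthesis function

We now attain the bound $N^{2/3}$. The switching surface is approximated from one side on a coarse mesh, with finer strips at increasing spacings. Its edges need a separate construction.

### *5.1. A reference function*

For a polynomial $P$ of degree at most two, write $x[P]=x(p)$, where $p(k)=\int_k^{k+1}P$. Let $\delta(t),\delta'(t),\delta''$ send $P$ to $P(t),P'(t),P''$, and put $\Lambda(t)=\int_0^t\delta$. Then

$$g(k)=\Lambda(k+1)-\Lambda(k),\qquad -g(-1)=\delta'(0)-g(0).$$

Let $T_c(x)$ be the least $T$ such that $x=\int_0^Tu\delta$ with measurable $|u|\le1$. Clearly $T_c\le T^*$. We use the classical fact that this optimal input is unique and bang-bang with at most two switches, and that every such input is optimal (Lee & Markus, 1967).

For $a\ge1$, let $Q_a$ be the monic quadratic with $Q_a(a)=0$ and $\int_0^1Q_a=0$. Its other root is in $(0,1)$.

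Consider the least $T\ge1$ for which

$$x=\psi g(0)+\int_1^Tu\delta,\qquad |u|\le1,\quad\psi\in\mathbb R.$$

A supporting polynomial has mean zero on $[0,1]$, so the optimal $u$ is bang-bang with at most one switch. Conversely, testing with $Q_s$ shows that every such input, with switch $s$, is the unique optimum. This defines $T(x)$, which depends only on $\pi x$, and the reference input $\psi(x)$. Thus either $x$ or $-x$ has *face coordinates*

$$x=2\Lambda(s)-\Lambda(T)-\tau g(0),\qquad1\le s\le T,\quad\eta=T-s,\quad\psi=1-\tau. \tag{14}$$

Call a step *regular* if $|\psi|\ge1$ and $u=\operatorname{sign}\psi$.

**Lemma 5.1.** We have $T(x)\le T_c(x)+O(1)$. A regular step reduces $T_c$ by one.

**Proof.** Put $T'=\max(1,T_c)$. The part of the optimal input on $[0,1]$ has a bounded projection. This projection is a combination of $\pi\delta(T')$ and $\pi\delta'(T')$ with coefficients bounded uniformly in $T'$. It can therefore be supplied on $[T',T'+O(1)]$ instead.

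For the second claim, use (14). Then $x^+=z-rg(-1)$, where $z=2\Lambda(s-1)-\Lambda(T-1)$ and $r=\tau-e$. Regularity gives $ur\le0$, and minimality of $T$ gives $T_c(x^+)\ge T-1$.

Suppose the optimal input of $x^+$ has two switches, and let $P$ be a quadratic with its sign pattern. Then $-r\,g(-1)[P]=x^+[P]-z[P]>0$, so its first arc has sign $u$. In every case, placing $u$ before this input leaves at most two switches. The combined input is optimal. □

### *5.2. Motion near the faces and edges*

A step first decreases $s,T$ by one and sets $\tau=0$. It then moves the state by $r(\delta'(0)-g(0))$, where $r=\tau-e$. Testing with $(t-s)(t-T)$, $Q_T$ and $Q_s$ gives the derivatives with respect to $r$:

$$1\le\dot\tau\le1+C/s,\qquad \dot s\asymp\frac{T}{s\eta},\qquad \dot T\asymp\frac{s}{T\eta}\qquad(s\ge2,\ \eta>0). \tag{15}$$

Near the edge $\eta=0$, use *edge coordinates*

$$x=\Lambda(\zeta)-\beta\delta'(\zeta)-\beta_+^{3/2}\delta''-\tau g(0),\qquad|\beta|\le9\zeta^{2/3}. \tag{16}$$

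For $\beta\ge0$, this is (14) with $\beta=\eta^2$, $s=\zeta+\eta$ and $T=\zeta+2\eta$.

For large $\zeta$, testing with $1,\ t-\zeta,\ (t-\zeta)^2$ shows that (16) is a $C^1$ chart. The identity $x[t-\frac12]=\zeta(\zeta-1)/2-\beta$ fixes $\zeta$ up to $o(1)$, so its local inverse is global. The same tests give

$$\dot\tau-1=\dot\zeta,\qquad \dot\beta=(\zeta-\tfrac12)\dot\zeta-1,\qquad \big((\zeta-\tfrac12)^2+\tfrac1{12}+2\beta\big)\dot\zeta=2\zeta-3\sqrt{\beta_+}\,\dot\beta.$$

Consequently, for $0\le r\lesssim\zeta^{1/3}$,

$$\begin{gathered}0\le\zeta^+-\zeta+1\lesssim r/\zeta,\qquad r\le\tau^+\le(1+C/\zeta)r,\\ \beta^+=\beta+r\big(1+O((1+\sqrt{\beta_+})/\zeta)\big).\end{gathered} \tag{17}$$

Write $R=-\beta$. The side $R>0$ consists of states whose negatives have face coordinates $(s,T,\tau')$ with $s\lesssim T^{1/3}$. Indeed,

$$2\Lambda(s)=2sg(0)+s(s-1)\delta'(0)+\tfrac13s(s^2-1)\delta'',$$

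and $\delta''$ moves $(\zeta,\beta,\tau)$ at rates $(O(\zeta^{-2}),O(\zeta^{-1}),O(\zeta^{-2}))$. Hence

$$R=s(s-1)(1+O(s/\zeta)),\qquad\tau=2s-\tau'+O(R/\zeta),\qquad T=\zeta+o(1). \tag{18}$$

On this side $\psi=1-\tau+\theta^*$, where

$$\theta^*=2(s-1)(1+O(s/\zeta))\ge4R/\zeta,\qquad \theta^*(\theta^*+2)/4=R+O(1). \tag{19}$$

### *5.3. Construction*

We use $\kappa=\operatorname{sat}\tilde\psi$, where $\tilde\psi-\psi$ depends only on $\pi x$. In either coordinate system, write $\tilde\psi=1-\tau+\theta$. Then

$$r=\max\{\tau-2,\min(\tau,\theta)\}. \tag{20}$$

Fix a small $\gamma>0$, and then a large $T_0$. We define $\tilde\psi$ above two families of polygons in the $\pi x$-plane, and above their negatives by odd symmetry.

1) *Face polygons.* Let $\nu(k)$ be the largest power of two dividing $k$, and put

$$\mu(T)=\min_{k\ge1:\ \nu(k)\ge k^{2/3}}\big(k^{7/6}\nu(k)^{-3/4}+|T-k|\big).$$

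This function is $1$-Lipschitz. An interval of length $i\ge1$ contains a multiple of a power of two exceeding $i/2$. It follows that $T^{5/12}\lesssim\mu(T)\lesssim T^{2/3}$, and that

$$\min_I\mu\lesssim T^{7/6}i^{-3/4}\quad\text{for every interval }I\subset[T,2T]\text{ of length }i. \tag{21}$$

Grouping the integers $k$ by $\nu(k)$ also gives

$$\int_K^{2K}\mu^{-2}\lesssim\sum_{\nu=2^j\gtrsim K^{2/3}}\frac K\nu\,\nu^{3/4}K^{-7/6}\lesssim K^{-1/3}. \tag{22}$$

Put $\rho=\gamma\min(s,\eta,\mu(T))$. In the $(s,T)$-plane, choose a maximal disjoint family of squares of radius $\rho/10$, centred in $\{s,\eta\ge T^{1/3}/2,\ T\ge T_0\}$. Their enlargements of radius $\rho/4$ cover that set. Each enlargement of radius $\rho$ meets $O(1)$ others. Integrating $\rho^{-2}$ and using (22) shows that $O(N^{2/3})$ centres have $T\le N$.

On a square of radius $\rho$, the derivative of $(s,T)\mapsto\pi x$ varies by $O(\gamma)$ relative to its value at the centre. This follows by testing with $Q_s,Q_T$, since $\rho(1/s+1/\eta)\le2\gamma$. Take as polygon the image of the square of radius $\rho/2$ under the linearization. It lies between the true images of the squares of radii $\rho/4$ and $\rho$.

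At the centre $(\bar s,\bar T)$, put $P=(t-\bar s)(t-\bar T)$. Above the polygon,

$$\frac{(2\Lambda(\bar s)-\Lambda(\bar T)-x)[P]}{g(0)[P]}=\tau+O\Big(\frac{\rho^2\eta}{sT}\Big).$$

Subtract this affine function from $1$, and add a constant bounding its error. This defines $\tilde\psi$, with

$$0\le\theta\le E:=C\gamma^2\min(s,\mu(T))^2\frac{\eta}{sT}, \tag{23}$$

where $C$ is independent of $\gamma$.

2) *Edge polygons.* Partition $\zeta\ge T_0/2$ into intervals of lengths between $\zeta^{-1/4}/3$ and $\zeta^{1/3}$, subject to two conditions:

- Every stretch of length $3\zeta^{1/3}$ contains a stretch of length three cut into intervals of length at most one.
- Each stretch $[2^k-2,2^k+2]$ is cut into intervals of length at most $\zeta^{-1/4}$.

This can be done with $O(N^{2/3})$ intervals below $N$.

For an interval $[\bar\zeta,\bar\zeta+\ell]$, take the quadrilateral with vertices $\pi(\Lambda(\zeta)\pm2\zeta^{2/3}\delta'(\zeta))$ at its endpoints. Its points have $\zeta$ within $O(1/\zeta)$ of the interval. Its chords deviate in $\beta$ by at most $\ell^2/8+o(\zeta^{2/3})$. Hence, away from the initial end, these quadrilaterals cover $|\beta|\le\zeta^{2/3}$, and they lie in $|\beta|\le3\zeta^{2/3}$.

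With $P=(t-\bar\zeta)^2$, define the affine functions

$$a=\frac{(\Lambda(\bar\zeta)-x)[P]}{g(0)[P]}=\tau+O\big((\ell^2+|\beta|)\zeta^{-5/3}\big),$$

$$b=\frac{(\Lambda(\bar\zeta)-x)[Q_{\bar\zeta}]}{Q'_{\bar\zeta}(\bar\zeta)}=\beta+O\big(\ell^2+|\beta|\zeta^{-2/3}\big).$$

For a large absolute constant $B$, put

$$\tilde\psi=1-a+B\big(b_-/\bar\zeta+|b|\bar\zeta^{-5/3}\big)+B^2\ell^2/\bar\zeta.$$

This has two affine pieces and satisfies

$$4\beta_-/\zeta\le\theta\lesssim(\beta_-+\ell^2)/\zeta+\beta_+\zeta^{-5/3}.$$

The two families and their negatives cover $T\ge T_0$. On an overlap use any one of the available functions, according to a fixed order. Above the bounded uncovered set use $\tilde\psi=x[1]$.

An edge polygon meets $O(1)$ face polygons, because these have $\rho\asymp T^{1/3}$ and centres in a parameter square of side $O(T^{1/3})$. So there are $O(N^{2/3})$ intersecting pairs with $T\lesssim N$. Triangulating the planar arrangement, and splitting at saturation, gives $O(N^{2/3})$ regions there.

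Whichever polygon is used, (19) and (23) give, in edge coordinates with $|\beta|\le5\zeta^{2/3}$,

$$4R/\zeta\le\theta\le\theta^*+C\zeta^{-1/3}\qquad(\beta<0), \tag{24}$$

$$0\le\theta\lesssim\eta\zeta^{-4/3}+\ell^2/\zeta\qquad(\beta\ge0). \tag{25}$$

Here $\ell=0$ if a face polygon is used.

### *5.4. The closed loop*

The *loss* of a part of a trajectory is the increase of elapsed time plus $T$. Each of the following stages also ends if $T\le T_0$. Indices count steps from the start of the stage, and initial values carry the subscript "in".

**Lemma 5.2 (face stage).** Start in (14) with $s,\eta>2T^{1/3}$ and $0\le r\le\theta$. With loss $O(1)$, the trajectory reaches a state with $s\le2T^{1/3}$ and $0\le\tau\le s$.

**Proof.** While $s,\eta\ge1.9T^{1/3}$, only face polygons are used. If $0\le r\le E$, then (15) gives

$$0\le s^+-s+1\lesssim\gamma^2\min(s,\mu)^2/s^2,\qquad0\le T^+-T+1\lesssim\gamma^2\min(s,\mu)^2/T^2.$$

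So $s$ and $T$ fall by between $1/2$ and $1$ per step. Both $E/s$ and the Lipschitz constant of $E$ are $O(\gamma^2)$. Hence $\tau^+-2\le E^+$, and (20) preserves $0\le r\le E$.

Steps with $s\ge T/2$ change $\eta$ by a total of $O(\gamma^2\sum T_j^{-2/3})=O(\gamma^2\eta_{\rm in})$. There are $O(\eta_{\rm in})$ other steps, each changing it by $O(\gamma^2)$. For small $\gamma$, therefore, $\eta$ remains within $5\%$ of $\eta_{\rm in}$. The estimates hold throughout the stage, and $\tau\lesssim\gamma^2s$ at its end.

Put $i=\min(j,\lfloor s_j\rfloor)$. During the $i$ steps preceding step $j$, the quantities $s,T,\eta$ change by bounded factors. Since $r\le\tau$, (15) shows that $r$ grows by at most a bounded factor. Apply $r\le E$ at the step where $\mu$ is smallest. By (15) and (21), the loss at step $j$ is at most a constant times

$$\min\big(T_j^{-2/3},\,T_j^{1/3}i^{-3/2}\big).$$

For every $K\ge1$,

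$$\sum_{i\ge0}\min\big(K^{-2/3},K^{1/3}i^{-3/2}\big)=O(1).$$

This bounds the total for steps with $i=j$, where $T_j\asymp T_{\rm in}$. It also bounds the total for $i=\lfloor s_j\rfloor$ and $s_j<T_j/2$, where $T_j\asymp\eta_{\rm in}$. The remaining steps contribute $O(\sum T_j^{-7/6})=O(1)$. □

**Lemma 5.3 (crossing stage).** Start in (16) with

$$0<R\le5\zeta^{2/3},\qquad4R/\zeta\le\tau\le\theta^*+2+C\zeta^{-1/3}.$$

With loss $O(1)$, the trajectory reaches a state with $0\le\beta=O(1)$ and $0\le r\le\theta$.

**Proof.** Stop at the first state with $\beta\ge0$ and $e<2$. While $R>0$, the inequality $\tau\ge4R/\zeta$ implies $r\ge4R/\zeta$, by (20) and (24). By (17), $R^+\le R(1-2/\zeta)$. Thus $R/\zeta$ is nonincreasing, the inequality persists, and $R\le5\zeta^{2/3}$ remains true.

Put $Y=R-\tau(\tau-2)/4$. By (19), initially $Y\ge-C$. By (17),

$$Y^+=R-r(r+2)/4+O((r+r^2)/\zeta).$$

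If $e<2$, then $r\le\theta$, so (19) and (24) again give $Y^+\ge-C$, with a constant independent of the past. If $e=2$, then $Y^+=Y+O((r+r^2)/\zeta)$. A run of such steps starts with $\tau\lesssim\zeta^{1/3}$, lasts $O(\zeta^{1/3})$ steps, and changes $Y$ by $O(1)$. So $Y\ge-O(1)$ throughout, and $\beta\le1/4-Y\le O(1)$. At the stopping state, (20) gives $0\le r\le\theta$.

Finally, $r_j\le2(R_j-R_{j+1})$. Summation by parts and monotonicity of $R/\zeta$ give

$$\sum r_j/\zeta_j\lesssim1+\zeta_{\rm in}^{-1/3}\log\zeta_{\rm in}=O(1).$$

Since $T=\zeta+O(1)$ at both ends, (17) bounds the loss. □

**Lemma 5.4 (edge stage).** Start with $\beta\ge0$, $\eta\le2T^{1/3}$ and $0\le r\le\theta$. Until $\eta>2T^{1/3}$, the loss and the increase of $\eta$ are $O(1)$. At that time $0\le r\le\theta$ still holds.

**Proof.** By (17), (20) and (25), every subsequent step has $\tau<2$ and $0\le r=\min(\tau,\theta)\lesssim\zeta^{-1/3}$. Also $\eta$ is nondecreasing, and $r$ grows by a bounded factor while $\zeta$ falls by a bounded factor.

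The coordinate $\zeta$ falls by $1-o(1)$ per step. It therefore enters the middle of each refined stretch that it passes. Applying (25) there gives

$$r_j\le C\eta_j\zeta_j^{-4/3}+b_j.$$

Here $b_j\lesssim\zeta_{\rm in}^{-1/3}$ for the first $O(\zeta_{\rm in}^{1/3})$ steps, then $b_j\lesssim\zeta_j^{-1}$ while $\zeta_j\ge\zeta_{\rm in}/4$, and $b_j\lesssim\zeta_j^{-3/2}$ afterwards. Thus $\sum b_j=O(1)$.

From $\eta_{j+1}^2\le\eta_j^2+2r_j$, induction gives

$$\eta_j\le\eta_{\rm in}+C\sum_{i<j}\zeta_i^{-4/3}+\Big(2\sum_{i<j}b_i\Big)^{1/2}=\eta_{\rm in}+O(1).$$

Moreover $\sum r_j/\zeta_j=O(1)$. Now use $T=\zeta+2\eta$ and (17). □

**Theorem 5.5.** There are an absolute constant $d_0$ and a synthesis function with delay at most $d_0$ on $\mathbb R^3$, of whose regions $O(N^{2/3})$ meet $G(N)$.

**Proof.** By Lemma 5.1, there is a first step $j$ that is not regular, and

$$j+T(x_j)\le T^*(x_0)+O(1).$$

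If $T(x_j)\le T_0$, then $x_j$ is bounded, since $|\psi|\le1+|\tilde\psi-\psi|$. Otherwise, up to sign, it satisfies the entry conditions of one of the three lemmas. For the face and edge stages, irregularity implies $0<\tau<\theta+2$, and hence $0\le r\le\theta$. For the crossing stage it implies

$$\min(\theta,\theta^*)<\tau<\max(\theta,\theta^*)+2,$$

and (19) and (24) apply.

An edge stage leads to a face stage. By (18), a face stage leads to a crossing stage for the negative state. A crossing stage leads to an edge stage with $\eta=O(1)$, which can end only when $T=O(1)$. In every stage $\tau=O(T)$.

Thus, after at most four stages and with loss $O(1)$, the trajectory enters a fixed bounded set. Choose $K$ so that $G(K)$ contains this set. Replace $\kappa$ on $G(K)$ by the function of Theorem 4.1. This adds $O(1)$ regions and brings the state to the origin in at most $K$ further steps. □

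Theorems 3.1, 4.1, 4.4, 4.5 and 5.5 together prove Theorem 1.2.

## 6. Conclusion

Among static piecewise affine feedbacks with a bounded number of inequalities per region, the size of $fxiao()$ permits time optimality only at the second order. At the third order it is more than enough for a bounded delay, since $\Theta(N^{2/3})$ regions are necessary and sufficient. From the fourth order on it is too small even for that. At every order, allowing a fixed delay saves at most a factor $O(N^3)$.

The exact order of $L_m(N,d)$ for $m\ge4$ and $d\ge1$ remains open. The third-order function constructed here may be discontinuous, and we have not estimated $d_0$. The lower bounds count regions, and do not bound the work of an algorithm that computes the input without storing them.
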